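# Nearly Instance-Optimal Differentially Private Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Private rank aggregation asks for a ranking of $m$ items that is nearly Kemeny optimal for $n$ voters and reveals little about any one of them. Hay, Elagina and Miklau showed that, under $\epsilon$-differential privacy, $O(m\log m/(\alpha\epsilon))$ voters suffice for normalized error $\alpha$. That guarantee is the same for every input, however clear the consensus.

We give an $\epsilon$-differentially private algorithm whose error on each database is governed by the Gaussian widths of that database's sets of near-optimal rankings. In the worst case it needs $O(m/(\alpha\epsilon))$ voters, and on structured inputs its error is smaller by polynomial factors. For $\epsilon\le1$ and constant failure probability, it is optimal at every database, in a local minimax sense, up to a factor $O(\log m)$ in the privacy budget. No algorithm can improve the order of this factor. The results are information-theoretic: we do not give an efficient implementation.

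## 1 Introduction

Collections of rankings differ greatly in how hard they are to summarize. A panel may agree on which proposals are strong and which are weak, and be divided only over a handful near the top. Another panel may be split on almost every comparison. When the rankings are confidential, the published consensus must be randomized, and one would like the resulting loss of accuracy to reflect how much is really in dispute.

Hay, Elagina and Miklau [13] studied this problem under differential privacy. Their main accuracy result (Theorem 5.2 of [13]) concerns P-SAMPLE, the exponential mechanism [16] over all $m!$ rankings. It says that $O(m\log m/(\alpha\epsilon))$ voters suffice for normalized error $\alpha$ with constant failure probability. Later algorithms [1, 14] run in polynomial time but lose a multiplicative factor in the objective. To our knowledge, the bound of [13] remains the best published purely additive guarantee under $\epsilon$-differential privacy.

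We strengthen that theorem to a bound for each individual database. Let $F_T(\rho)$ be the set of rankings whose total Kendall tau distance to the database $T$ is within $\rho$ of the minimum, and let $w$ denote Gaussian width. This paper makes three contributions.

- We define an $\epsilon$-differentially private algorithm, P-ADAPT. It returns a member of $F_T(r)$ once $\epsilon$ exceeds a constant times
$$\int_r^\infty \frac{w(F_T(\rho))^2}{\rho^2}\,d\rho,$$
plus a term for the failure probability (Theorem 4.2). The algorithm is not given $r$, and the sets $F_T(\rho)$ are themselves private.
- We derive consequences (Corollary 4.3). The factor $\log m$ of [13] disappears for all inputs. When the items fall into tiers separated by large enough margins, the error depends essentially on the tier sizes alone, although the tiers are unknown.
- We prove a lower bound at every database (Theorem 4.1). It applies to algorithms designed for $T$, provided they also work on databases, of any size, with a similar cost function. For $\epsilon\le 1$ and constant failure probability, P-ADAPT matches all such algorithms using $O(\log m)$ times their budget. This factor is necessary (Theorem 4.4).

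Section 2 fixes notation and Section 3 defines the algorithm. Section 4 states the results, which are proved in Section 5. Sections 6 and 7 discuss related work and open questions.

## 2 Background

This section describes the problem and the Gaussian tools we use. Throughout, $c$ and $C$ denote positive absolute constants that may change between statements.

**2.1 Rankings and error.** Let $m\ge2$ and $M=\binom m2$. We write $\sigma(x)$ for the position of item $x$ in ranking $\sigma$. The Kendall tau distance $K(\sigma,\nu)$ counts the pairs that $\sigma$ and $\nu$ order differently. As in [13], we encode $\sigma$ by the vector $Y^\sigma\in\{0,1\}^M$ of its pairwise comparisons, so that
$$K(\sigma,\nu)=\|Y^\sigma-Y^\nu\|_2^2 .$$

A database $T$ is a finite multiset of rankings, and $n=|T|$. Outputs come from a public nonempty set $\mathcal X$ of candidates, which is the set of all rankings unless we say otherwise. For $\sigma\in\mathcal X$ put
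$$f_T(\sigma)=\sum_{\tau\in T}K(\sigma,\tau),\qquad e_T(\sigma)=f_T(\sigma)-\min_{\mathcal X}f_T,\qquad F_T(r)=\{\sigma\in\mathcal X:e_T(\sigma)\le r\}.$$
We call $e_T$ the *total error*. The *normalized error* of [13] is $e_T/(nM)$.

**2.2 Privacy.** Let $\operatorname{dist}(T,T')$ be the least number of insertions and deletions that turn $T$ into $T'$. An algorithm is *$\epsilon$-differentially private* [8] if the probability of each output changes by a factor of at most $e^\epsilon$ between databases at distance one. At distance $t$ the factor is then at most $e^{\epsilon t}$. P-SAMPLE returns $\sigma$ with probability proportional to $\exp(-\epsilon f_T(\sigma)/M)$.

If $\operatorname{dist}(T,T')\le t$, the triangle inequality gives
$$\big|[f_{T'}(\nu)-f_{T'}(\sigma)]-[f_T(\nu)-f_T(\sigma)]\big|\le tK(\sigma,\nu).\tag{1}$$

**2.3 Gaussian width.** Let $g$ be a standard Gaussian vector in $\mathbb R^M$.

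DEFINITION 1. (WIDTH) *For a nonempty set $S$ of rankings,*
$$w(S)=\mathbb E\max_{\sigma\in S}\langle g,Y^\sigma\rangle,\qquad \operatorname{osc}_S(g)=\max_{\sigma,\nu\in S}\langle g,Y^\sigma-Y^\nu\rangle .$$

Width is monotone in $S$, and $\mathbb E\operatorname{osc}_S(g)=2w(S)$. All diameters and radii refer to $K$.

LEMMA 2.1. *There is an absolute constant $C_0$ such that the following hold.*

1. *$\operatorname{diam}S\le7w(S)^2$.*
2. *If $S$ contains $N$ rankings at pairwise distance at least $D>0$, then $\ln N\le C_0w(S)^2/D$.*
3. *If $S$ lies within distance $D$ of a ranking $o$, then $w(S)^2\le8mD$. In particular, $w(S)^2\le8mM\le4m^3$ always.*

*Proof.* Two rankings at distance $D$ have width $\sqrt{D/(2\pi)}$, which gives part 1. Part 2 is Sudakov's minoration [19, Chapter 7].

For part 3, the footrule distance $\sum_x|\sigma(x)-\nu(x)|$ lies between $K(\sigma,\nu)$ and $2K(\sigma,\nu)$ [7]. Take independent two-sided Brownian motions $B_x$, one per item, and let $X_\sigma=\sum_xB_x(\sigma(x)-o(x))$. Then $\mathbb E(X_\sigma-X_\nu)^2$ is the footrule distance, so it is at least $K(\sigma,\nu)$. The Sudakov–Fernique inequality [19, Chapter 7] says that a centered Gaussian process with larger increment variances has a larger expected maximum. Hence, for every $a>0$,
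$$w(S)\le\mathbb E\max_{\sigma\in S}X_\sigma\le2aD+\sum_x\mathbb E\sup_y\big(B_x(y)-a|y|\big)\le2aD+\frac ma .$$
The last step uses $\mathbb E\sup_{y\ge0}(B_x(y)-ay)=1/(2a)$. Optimizing over $a$ finishes the proof. ∎

## 3 Adaptive rank aggregation

We first quantify how hard a database is. We then describe a randomized aggregator that tunes its noise to this quantity but is not private, and finally we make it private.

**3.1 The difficulty of a database.**

DEFINITION 2. (PROFILE) *For $r>0$, let*
$$\Lambda_T(r)=\int_r^\infty\frac{w(F_T(\rho))^2}{\rho^2}\,d\rho,\qquad \Gamma_T(r)=\sup_{\rho\ge r}\frac{w(F_T(\rho))^2}{\rho},\qquad \beta_T(r)=\sup_{\rho\ge r}\frac{\operatorname{diam}F_T(\rho)}{\rho}.$$

All three are nonincreasing in $r$. They depend on $T$ only through its pairwise margins.

LEMMA 3.1. *We have $\Lambda_T(r)\le4m^3/r$ and $\beta_T(r)\le7\Gamma_T(r)$. Moreover,*
$$\Gamma_T(r)\le\Lambda_T(r)\le\big(1+\ln(28m^3)\big)\Gamma_T(r),\qquad \sum_{j\ge0}\frac{w(F_T(2^jr))^2}{2^jr}\le2\Lambda_T(r).$$

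*Proof.* The first two claims follow from Lemma 2.1. The bounds $\Gamma_T\le\Lambda_T$ and on the sum hold because $w(F_T(\rho))$ is nondecreasing in $\rho$.

For the remaining bound, assume $\Gamma=\Gamma_T(r)>0$. A nonzero squared width is at least $1/7$, so the integrand of $\Lambda_T(r)$ vanishes for $r\le\rho<1/(7\Gamma)$. Therefore
$$\Lambda_T(r)\le\int_{1/(7\Gamma)}^\infty\frac{\min\{\Gamma\rho,4m^3\}}{\rho^{2}}\,d\rho=\big(1+\ln(28m^3)\big)\Gamma.\qquad∎$$

**3.2 Perturbed (non-private) aggregation.** Fix $\epsilon>0$ and set
$$\lambda=\frac\epsilon2,\qquad\kappa=\min\Big\{10^{-5},\frac1{72C_0}\Big\},\qquad J=1+\Big\lceil\log_2\frac{4m^3}\kappa\Big\rceil,\qquad\mathcal R=\Big\{\frac{2^j}\lambda:0\le j<J\Big\}.$$
Let $r_T$ be the least $r\in\mathcal R$ with $\Lambda_T(r)\le\kappa\lambda$. It exists by Lemma 3.1.

DEFINITION 3. (PERTURBED AGGREGATION) *Let $r=r_T$ and $s=4\sqrt{r/\lambda}$. Call $g$ good for $T$ if*
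$$s\cdot\operatorname{osc}_{F_T(2^jr)}(g)\le2^jr/4\quad\text{for all integers }j\ge0 .$$
*Let $P_T(\sigma)$ be the probability that $g$ is good for $T$ and that $\sigma$ minimizes $f_T(\nu)-s\langle g,Y^\nu\rangle$ over $\nu\in\mathcal X$.*

Minimizers of Gaussian perturbations like this one are almost surely unique.

LEMMA 3.2. *$P_T$ has total mass at least $1/2$ and is supported on $F_T(r_T/4)$.*

*Proof.* By Lemma 3.1, $w(F_T(2^jr))^2\le2^jr\kappa\lambda$. By Markov's inequality, the $j$th condition fails with probability at most $32\sqrt\kappa\,2^{-j/2}$. These bounds sum to less than $1/2$.

Now let $g$ be good, let $\sigma$ be the minimizer, and let $o$ be optimal for $T$. Then $e_T(\sigma)\le s\langle g,Y^\sigma-Y^o\rangle$. If $j\ge0$ is least with $e_T(\sigma)\le2^jr$, goodness gives $e_T(\sigma)\le2^jr/4$. This forces $j=0$. ∎

**3.3 Private adaptive aggregation.** We obtain privacy by letting every database propose outputs, discounted by its distance from the true input. This is the envelope construction of Fitzsimons [10].

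DEFINITION 4. (P-ADAPT) *On input $T$,* P-ADAPT *returns $\sigma\in\mathcal X$ with probability proportional to*
$$W_T(\sigma)=\sup_{T'}\ e^{-\lambda\operatorname{dist}(T,T')}P_{T'}(\sigma).$$

PROPOSITION 3.3. P-ADAPT *is $\epsilon$-differentially private.*

*Proof.* By Lemma 3.2 the normalizer lies in $[1/2,|\mathcal X|]$. Passing to a neighbor of $T$ changes each weight by a factor of at most $e^\lambda$, and so it does the same to the normalizer. ∎

## 4 Theoretical analysis

We begin with a limit on all private algorithms and then show how closely P-ADAPT approaches it. Proofs appear in Section 5.

No lower bound can hold for one database in isolation, since an algorithm may have its optimum built in. We therefore allow an algorithm to be designed for $T$, but require it to work on databases whose errors agree with those of $T$ up to a constant factor. Fix $A=10^9$; we have not optimized constants.

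DEFINITION 5. (LOCAL BUDGET) *A database $T'$, of any size, is $\rho$-similar to $T$ if every ranking $\sigma$ satisfies*
$$\frac1A\le\frac{e_{T'}(\sigma)+\rho}{e_T(\sigma)+\rho}\le A .$$
*The local budget $\epsilon^*_T(r)$ is the infimum of the $\epsilon$ with the following property. For each $\rho\ge r$, some $\epsilon$-differentially private algorithm, which may depend on $T$ and $\rho$, has total error at most $\rho$ with probability at least $2/3$ on every database $\rho$-similar to $T$.*

Informally, this is the budget needed to refine an approximate description of the cost function that has been disclosed for free.

THEOREM 4.1. *For every database $T$ and every $r>0$, we have $\epsilon_T^*(r)\ge c\min\{1,\Gamma_T(r)\}$.*

The next theorem is our main result. A single algorithm, with no advance knowledge of $T$, needs essentially the budget $\Lambda_T(r)$.

THEOREM 4.2. *Let $\epsilon,r>0$ and $\delta\in(0,1)$, and put $L=\ln(\ln(3m)/\delta)$. For every candidate set $\mathcal X$ and every database $T$,* P-ADAPT *has total error at most $r$ with probability at least $1-\delta$, provided that*
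$$\epsilon\ \ge\ C\big(\Lambda_T(r)+L\,\beta_T(r)\big).$$

Three special cases show what this means in terms of voters and margins.

COROLLARY 4.3. *Let $\alpha>0$. Each of the following conclusions about* P-ADAPT *holds with probability at least $1-\delta$.*

*(a) On every database, the normalized error is at most $\alpha$ if*
$$n\ge C\,\frac{m+\ln(1/\delta)}{\alpha\epsilon}.$$

*(b) Let $o$ be optimal, $h\in(0,1]$ and $b\ge0$. Suppose every ranking $\sigma$ has normalized error at least $h\,(K(\sigma,o)/M-b)$. Then the normalized error is at most $\alpha$ if*
$$n\ge C\,\frac{m+\ln(1/\delta)}{\epsilon}\Big(\frac b\alpha+\frac{\ln(2+h/\alpha)}h\Big).$$

*(c) Suppose the items form ordered tiers of sizes $a_1+1,\dots,a_q+1$. Suppose each item beats each item of every later tier by at least $C(m\ln^2m+\ln(1/\delta))/\epsilon$ votes. Then the total error is at most*
$$\frac C\epsilon\Big[\Big(\sum_ia_i^{3/2}\Big)^2+L\sum_ia_i^2\Big].$$

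Part (a) improves Theorem 5.2 of [13] by a factor of $\log m$. Its dependence on $m$ and $\epsilon$ is optimal, since small constant normalized error requires $\Omega(m/\epsilon)$ voters [1, Theorem 13]. Part (b) applies with $b=0$ when the majority relation is transitive and all margins are at least $hn$. The dependence on $1/\alpha$ is then only logarithmic. Part (c) allows arbitrary votes within tiers, and it can beat P-SAMPLE by a polynomial factor.

EXAMPLE 1. Let $m$ be even and $\epsilon\le1$. Split a ranking $o$ into consecutive pairs, and let $o'$ invert each pair. Take $N+\lceil M/\epsilon\rceil$ copies of $o$ and $N$ copies of $o'$. As $N\to\infty$, P-SAMPLE keeps the pairs in order and inverts each one independently with probability at least $1/(1+e^2)$. Its total error is therefore $\Omega(m^3/\epsilon)$ with constant probability. For constant $\delta$, part (c) gives $O(m^2/\epsilon)$.

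Finally, we determine the price of not knowing the database in advance.

THEOREM 4.4. *(i) Let $\epsilon\le1$ and $\delta\le1/2$. For every $T$ and $r>0$ with $\epsilon\ge C\ln(m/\delta)\,\epsilon^*_T(r)$,* P-ADAPT *has total error at most $r$ with probability at least $1-\delta$.*

*(ii) Let $0<r<n$. Every database $T$ of $n$ identical rankings has $\epsilon_T^*(r)\le Cm/n$. But if one $\epsilon$-differentially private algorithm has total error at most $r$ with probability at least $2/3$ on each of them, then $\epsilon\ge\ln(2m!/3)/n$.*

So for constant $\delta$, the factor $\ln m$ in part (i) cannot be replaced by $o(\ln m)$ for any algorithm.

## 5 Proofs

**5.1 Nearby databases share a reference distribution.** The main difficulty is that P-ADAPT considers all databases near $T$. Their near-optimal sets may be very different, and their proposals together might outweigh those of $T$. The following lemma rules this out.

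LEMMA 5.1. *Fix a database $T$, a real $t>0$ and $r\in\mathcal R$. There is a probability distribution $Q$ on $\mathcal X$ such that*
$$P_{T'}(\sigma)\le e^{\lambda t/2}Q(\sigma)$$
*for all $\sigma$ and all $T'$ with $\operatorname{dist}(T,T')\le t$ and $r_{T'}=r$.*

*Proof.* The distribution $Q$ first guesses a point near $\sigma$ by a random descent through nets. It then runs a perturbed aggregation anchored at that point.

*Construction of $Q$.* For $j\ge0$ let $D_j=2^jr/t$. Scan $\mathcal X$ in order of nondecreasing $f_T$, keeping a ranking if it is at distance more than $D_j$ from all those kept so far. Call the resulting set $N_j$. Every $\sigma\in\mathcal X$ has a representative $c_j(\sigma)\in N_j$ with
$$K(c_j(\sigma),\sigma)\le D_j,\qquad f_T(c_j(\sigma))\le f_T(\sigma).\tag{2}$$
Define the *children* of $y\in N_{j+1}$ to be the $\nu\in N_j$ with
$$K(\nu,y)\le3D_j\quad\text{and}\quad f_T(\nu)\le f_T(y)+3tD_j .$$
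There is at least one child, namely $c_j(y)$.

Start at a level with $D_j\ge M$, where $N_j$ is a single point. Move repeatedly to a uniformly random child until level $0$ is reached. Let $q(y)$ be the probability of ending at $y\in N_0$.

Put $s=4\sqrt{r/\lambda}$. Let $R_y$ be the law of the minimizer over $\nu\in\mathcal X$ of
$$f_T(\nu)+tK(y,\nu)-s\langle g,Y^\nu\rangle,\tag{3}$$
and define $Q=\sum_yq(y)R_y$. Nothing in this construction depends on $T'$.

Now fix $T'$ as in the statement and $\sigma$ with $P_{T'}(\sigma)>0$. Then $e_{T'}(\sigma)\le r$ by Lemma 3.2. Write $c_j=c_j(\sigma)$.

*The descent reaches $c_0$ with probability at least $e^{-\lambda t/4}$.* We have $K(c_j,c_{j+1})\le3D_j$. By (2) and (1),
$$f_T(c_j)-f_T(c_{j+1})\le f_T(\sigma)-f_T(c_{j+1})\le e_{T'}(\sigma)+tD_{j+1}\le3tD_j .$$
So $c_j$ is a child of $c_{j+1}$.

Any child $\nu$ of $c_{j+1}$ satisfies $f_T(\nu)\le f_T(\sigma)+3tD_j$ and $K(\nu,\sigma)\le5D_j$. By (1),
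$$e_{T'}(\nu)\le r+8tD_j\le9\cdot2^jr .$$
Thus the children, although defined from $T$, form a $D_j$-separated subset of $F_{T'}(9\cdot2^jr)$. Lemmas 2.1(2) and 3.1 give
$$\ln\frac1{q(c_0)}\le\sum_{j\ge0}\frac{C_0\,w(F_{T'}(9\cdot2^jr))^2}{D_j}\le18C_0t\,\Lambda_{T'}(9r)\le18C_0\kappa\lambda t\le\frac{\lambda t}4 .\tag{4}$$

*The law $R_{c_0}$ nearly dominates $P_{T'}$ at $\sigma$.* Let $E$ be the set of $g$ that are good for $T'$ and for which $\sigma$ minimizes $f_{T'}(\nu)-s\langle g,Y^\nu\rangle$. Its Gaussian measure is $P_{T'}(\sigma)$. For $g\in E$, inequality (1) shows that $\sigma$ also minimizes
$$f_T(\nu)+tK(\sigma,\nu)-s\langle g,Y^\nu\rangle .$$

Put $v=Y^\sigma-Y^{c_0}$ and $u=2t/s$. Since $K$ is a squared Euclidean distance, $K(\sigma,\nu)-K(c_0,\nu)$ equals $-2\langle v,Y^\nu\rangle$ plus a term independent of $\nu$. So $\sigma$ minimizes (3) with $y=c_0$ and with $g+uv$ in place of $g$. The translate $E+uv$ therefore has Gaussian measure at most $R_{c_0}(\sigma)$.

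By (1) and (2), $e_{T'}(c_0)\le2r$. Goodness with $j=1$ then gives $s\langle g,v\rangle\le r/2$ on $E$. Also $\|v\|^2\le r/t$. So for $g\in E$, the ratio of the Gaussian density at $g$ to that at $g+uv$ is
$$\exp\big(u\langle g,v\rangle+u^2\|v\|^2/2\big)\le\exp(3tr/s^2)\le e^{\lambda t/4}.$$
Combining this with (4),
$$P_{T'}(\sigma)\le e^{\lambda t/4}R_{c_0}(\sigma)\le e^{\lambda t/2}q(c_0)R_{c_0}(\sigma)\le e^{\lambda t/2}Q(\sigma).\qquad∎$$

**5.2 Proof of Theorem 4.2.** Let $k=(2/\lambda)\ln(9J/\delta)$ and $\beta=\beta_T(r)$. Since $\ln(9J/\delta)=O(L)$, the hypothesis with $C$ large enough gives
$$2\Lambda_T(r)\le\kappa\lambda,\qquad k\beta\le1/2,\qquad\beta<\epsilon .$$

*Databases within distance $k$ propose only accurate rankings.* Let $\operatorname{dist}(T,T')\le k$, and let $o$ be optimal for $T$. If $e_T(\sigma)>r$, then $K(\sigma,o)\le\beta e_T(\sigma)$, and (1) gives
$$e_{T'}(\sigma)\ge f_{T'}(\sigma)-f_{T'}(o)\ge e_T(\sigma)/2 .$$
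Hence
$$F_{T'}(\rho)\subseteq F_T(\max\{r,2\rho\})\quad\text{for all }\rho\ge0.\tag{5}$$
It follows that $\Lambda_{T'}(r)\le2\Lambda_T(2r)\le\kappa\lambda$, and so $r_{T'}\le\max\{2r,1/\lambda\}$.

By Lemma 3.2 and (5), $P_{T'}$ is supported on $F_T(\max\{r,1/\epsilon\})$. If $r<1/\epsilon$, this set has diameter at most $\beta/\epsilon<1$, so it equals $\{o\}$. In either case $P_{T'}$ is supported on $F_T(r)$.

*The other databases contribute little weight.* Let $t_i=k+i/\lambda$ for $i\ge0$. Group the remaining databases by the interval $(t_i,t_{i+1}]$ containing $\operatorname{dist}(T,T')$ and by the value of $r_{T'}\in\mathcal R$. Applying Lemma 5.1 to each group,
$$\sum_{\sigma\notin F_T(r)}W_T(\sigma)\le J\sum_{i\ge0}e^{-\lambda t_i}e^{\lambda t_{i+1}/2}=Je^{-\lambda k/2}\,\frac{e^{1/2}}{1-e^{-1/2}}\le\frac\delta2 .$$
The normalizer is at least $1/2$, so the failure probability is at most $\delta$. ∎

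**5.3 Proof of Corollary 4.3.** We use $L\le m+\ln(1/\delta)$ and apply Theorem 4.2 in each case.

(a) Take $r=\alpha nM$. Lemma 2.1(3) gives $\Lambda_T(r)\le8m/(\alpha n)$, and $\beta_T(r)\le1/(\alpha n)$.

(b) The set $F_T(\rho)$ lies within distance $bM+\min\{M,\rho/(hn)\}$ of $o$. With the same $r$, Lemma 2.1(3) gives
$$\Lambda_T(r)\le\frac{8m}n\Big(\frac b\alpha+\frac{1+\ln\max\{1,h/\alpha\}}h\Big),\qquad\beta_T(r)\le\frac2n\Big(\frac b\alpha+\frac1h\Big).$$

(c) Let $\mu$ be the assumed margin. Sorting a ranking by tier, while keeping the order inside each tier, lowers its cost by at least $\mu$ per inverted cross-tier pair. So members of $F_T(\rho)$ have at most $D(\rho)=\min\{M,\lfloor\rho/\mu\rfloor\}$ such inversions.

Split the coordinates of $Y^\sigma$ into within-tier and cross-tier pairs. By Lemma 2.1(3) applied to each tier, the first group contributes width at most $V=4\sum_ia_i^{3/2}$. After centering, the second contributes the expected maximum of at most $m!$ Gaussians of variance at most $D(\rho)$. This is at most $\sqrt{2D(\rho)\ln m!}$. Hence
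$$\Lambda_T(r)\le\frac{2V^2}r+\frac{4(1+\ln M)\ln m!}\mu,\qquad\beta_T(r)\le\frac{\sum_ia_i^2}r+\frac2\mu .$$
Theorem 4.2 now applies to every positive $r$ at least as large as the claimed bound. ∎

**5.4 Proof of Theorem 4.1.** Let $\epsilon$ have the property in Definition 5, and let $o$ be optimal for $T$. Write $e=e_T$, $F=F_T$, $\beta=\beta_T(r)$ and $\gamma=\min\{1,\Gamma_T(r)\}$. We may assume $\gamma>0$. Put $B=10^8$.

We use the following observation twice. Let $a(\rho)$ be either $\operatorname{diam}F(\rho)$ or $w(F(\rho))^2$, and let $0<\theta\le\sup_{\rho\ge r}a(\rho)/\rho$. Then there is $\rho\ge r$ with
$$a(\rho)=\theta\rho\quad\text{and}\quad a(\rho')\le\theta\rho'\ \text{ for all }\rho'\ge\rho.\tag{6}$$
Indeed, $a$ is a nondecreasing, right-continuous step function with finitely many steps. So we can take the largest $\rho$ with $a(\rho)\ge\theta\rho$.

**Case 1: $\beta>\gamma/(300B)$.** Apply (6) to the diameter with $\theta=\min\{1,\beta\}$. Choose $\sigma_1,\sigma_2\in F(\rho)$ at distance $\theta\rho$. Let $T_i$ be $T$ together with $t=\lceil5/\theta\rceil\le6/\theta$ copies of $\sigma_i$. Every $\nu$ has $K(\sigma_i,\nu)\le\theta\max\{\rho,e(\nu)\}$, so
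$$e(\nu)-\rho+tK(\sigma_i,\nu)\le e_{T_i}(\nu)\le e(\nu)+tK(\sigma_i,\nu)\le7e(\nu)+6\rho .$$
Hence both $T_i$ are $\rho$-similar to $T$.

A ranking with error at most $\rho$ on $T_i$ lies within distance $2\rho/t<\theta\rho/2$ of $\sigma_i$. The two sets of successful outputs are therefore disjoint. Since $\operatorname{dist}(T_1,T_2)=2t$, privacy gives $2/3\le e^{2\epsilon t}/3$. Thus $\epsilon\ge\theta/18\ge c\gamma$.

**Case 2: $\beta\le\gamma/(300B)$.** Apply (6) to the squared width with $\theta=\gamma$, and put $w=w(F(\rho))=\sqrt{\gamma\rho}$. Let $\mathcal A$ be the algorithm that Definition 5 provides for this $\rho$. Write $v_\sigma=Y^\sigma-Y^o$. We will perturb $T$ at random and show that an accurate output must be correlated with the perturbation, while privacy limits that correlation.

*Reduction to pairwise margins.* For $x\in\mathbb Z^M$, let $e_x$ be the function $\nu\mapsto e(\nu)-2\langle x,v_\nu\rangle$ minus its minimum. We construct distributions $p(\cdot\mid x)$ on rankings with two properties.

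- (P1) $p(\nu\mid x+v_\sigma)\le e^{2\epsilon}p(\nu\mid x)$ for all $x,\sigma,\nu$.
- (P2) If $e_x+\rho$ is everywhere within a factor $A$ of $e+\rho$, then $p(\cdot\mid x)$ gives mass at least $2/3$ to $\{e_x\le\rho\}$.

Let $z$ range over the integer vectors indexed by rankings with $\sum_\sigma z_\sigma=0$, and put $\Phi z=\sum_\sigma z_\sigma Y^\sigma$. The map $\Phi$ is onto $\mathbb Z^M$, because for each pair of items there are two rankings that differ only on that pair.

For $N\ge\|z\|_\infty$, add $N+z_\sigma$ copies of each $\sigma$ to $T$. Since $\sum_\sigma K(\nu,\sigma)$ does not depend on $\nu$, the resulting database has error function $e_{\Phi z}$. Replacing one copy of $o$ by $\sigma$ moves the database by distance at most two and adds $v_\sigma$ to $\Phi z$.

Take the output law of $\mathcal A$ on this database, and let $N\to\infty$ along a subsequence on which it converges for every $z$. Next, average the limit over translates of $z$ by growing boxes in the lattice $\ker\Phi$, and again pass to a subsequential limit for every $z$. A fixed translation changes a vanishing fraction of a growing box, so the result depends only on $x=\Phi z$. Call it $p(\cdot\mid x)$. Averages and limits preserve the privacy and accuracy inequalities, which gives (P1) and (P2).

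*A random similar database.* Let $s=16\rho/w$. Let $x$ be $sg/2$ rounded to the nearest integer vector, and draw $\hat\sigma$ from $p(\cdot\mid x)$. Rounding has a small effect:
$$|2\langle x,v_\nu\rangle-s\langle g,v_\nu\rangle|\le K(\nu,o)\le\beta\,(e(\nu)+\rho)\le(e(\nu)+\rho)/8.\tag{7}$$

Let $E_1$ be the event that $s\cdot\operatorname{osc}_{F(2^jB\rho)}(g)\le2^jB\rho/8$ for all $j\ge0$. By (6) and Markov's inequality, it fails with probability at most $\sum_j256/\sqrt{2^jB}<0.1$. On $E_1$ we have $s|\langle g,v_\nu\rangle|\le(e(\nu)+B\rho)/4$ for all $\nu$. With (7) this gives $|2\langle x,v_\nu\rangle|\le(e(\nu)+B\rho)/2$, and hence
$$(e-B\rho)/2\le e_x\le3e/2+B\rho.\tag{8}$$
So (P2) applies on $E_1$.

Let $E_2$ be the event that $\max_{\nu\in F(\rho)}\langle g,v_\nu\rangle\ge w/2$. This maximum has mean $w$. By the Gaussian Poincaré inequality, its variance is at most $\max_{\nu\in F(\rho)}\|v_\nu\|^2\le\beta\rho\le w^2/(300B)$. So $E_2$ fails with probability less than $0.1$. Consequently $E_1$, $E_2$ and $e_x(\hat\sigma)\le\rho$ hold together with probability at least $0.9\cdot\frac23-0.1=\frac12$.

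*Accuracy forces correlation.* Suppose all three hold, and let $\nu$ attain the maximum in $E_2$. By (7),
$$e(\hat\sigma)-2\langle x,v_{\hat\sigma}\rangle\le\rho+e(\nu)-2\langle x,v_\nu\rangle\le2\rho-8\rho+\rho/4 .$$
A second use of (7) gives $s\langle g,v_{\hat\sigma}\rangle\ge4\rho$. Also, (8) gives $e(\hat\sigma)\le2B\rho$. Therefore
$$\langle g,v_{\hat\sigma}\rangle\ge w/4,\qquad\|v_{\hat\sigma}\|^2\le2B\rho\beta\le w^2/150.\tag{9}$$

*Privacy limits correlation.* Let $t=\lceil128/\gamma\rceil$ and $u=2t/s$, so that $16/w\le u\le17/w$. Shifting $g$ by $uv_\sigma$ shifts $x$ by $tv_\sigma$. A change of variables for each $\sigma$, followed by (P1), gives
$$\mathbb E\exp\big(u\langle g,v_{\hat\sigma}\rangle-u^2\|v_{\hat\sigma}\|^2/2\big)=\sum_\sigma\mathbb E\,p(\sigma\mid x+tv_\sigma)\le e^{2\epsilon t}.$$
By (9), the exponent on the left is at least $3$ with probability at least $1/2$. So $e^{2\epsilon t}\ge e^3/2$, and $\epsilon\ge1/t\ge\gamma/129$. ∎

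**5.5 Proof of Theorem 4.4.** (i) For $C$ large enough, the hypothesis and $\epsilon\le1$ make $\epsilon^*_T(r)$ smaller than the constant $c$ of Theorem 4.1. That theorem then gives $\Gamma_T(r)\le\epsilon_T^*(r)/c$. By Lemma 3.1,
$$\Lambda_T(r)+L\beta_T(r)=O\big(\ln(m/\delta)\,\Gamma_T(r)\big),$$
so Theorem 4.2 applies.

(ii) Let $T$ consist of $n$ copies of $o$, so that $e_T=nK(\cdot,o)$. Fix $\rho\ge r$, and let $\mathcal X$ be the ball of radius $A\rho/n$ about $o$. Every database $T'$ that is $\rho$-similar to $T$ has its optimal rankings in $\mathcal X$. Its error relative to $\mathcal X$ is therefore its true error.

Relative to $\mathcal X$, we have $\Lambda_{T'}(\rho)\le8Am/n$ by Lemma 2.1(3), and $\beta_{T'}(\rho)\le2A/n$. By Theorem 4.2 with $\delta=1/3$, P-ADAPT on this candidate set meets Definition 5 with budget $O(m/n)$.

For the last claim, total error below $n$ requires returning $o$ itself. By privacy, the algorithm then returns each of the $m!$ rankings with probability at least $\frac23e^{-\epsilon n}$ on the empty database. These probabilities sum to at most one. ∎

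## 6 Related Work

The closest work is that of Hay, Elagina and Miklau [13], whose problem and error measure we use. Alabi et al. [1] gave polynomial-time approximation algorithms and worst-case lower bounds. Hillebrand et al. [14] improved the algorithms. Under pure privacy they obtain ratio $2$ with additive total error $\tilde O(m^3/\epsilon)$, and ratio $1+\xi$ with additive total error $\tilde O_\xi(m^{27/7}/\epsilon)$. Our results improve on these in accuracy but not in running time.

Guarantees that depend on the input are known for neighboring problems. The large margin mechanism [6] adapts to the number of near-optimal candidates under approximate privacy. Private geometric medians can adapt to the effective diameter of the data [11]. The margins needed to elect a single winner privately are studied in [15].

Several of our ingredients come from earlier work. The envelope in Definition 4, and its analysis in distance blocks of width about $1/\epsilon$, follow Fitzsimons [10]. That construction builds in turn on private extension [5] and the inverse sensitivity mechanism [2]. Gaussian perturbation of a discrete objective was used for approximate privacy by Neel et al. [17]. Gaussian width appears in private query release [18], and localizing a complexity measure to near-optimal solutions is standard in learning theory [3]. Our lower bounds use packing [12], a correlation argument in the spirit of tracing attacks [9], and an averaging reduction like that of [4]. The main new step is Lemma 5.1, which covers the near-optimal sets of all nearby databases by a single descent built from the true one.

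## 7 Conclusion

The accuracy attainable in private rank aggregation is governed by the widths of the database's near-optimal sets. P-ADAPT exploits this without being told those sets. It improves the guarantee of [13] in the worst case and by more on structured inputs. For $\epsilon\le1$ and constant failure probability, it is within an unavoidable factor $O(\log m)$ of the local budget at every database.

P-ADAPT is specified only as a distribution, and our constants are too large for practical use. Sampling it with few calls to a Kemeny solver is a natural next problem. The hard databases in Theorem 4.1 may also have many more voters than $T$, and it would be useful to have a version in which the number of voters is fixed.
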